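\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title{Tie-breaking and the local sample complexity\\ of quantile optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing a quantile of the transport cost reduces to maximizing the probability that the cost is below a threshold. We ask how well a plan for this problem can be learned from $N$ samples of the source distribution, when the target is known and violations of the target marginal are measured in total variation. For any lower semicontinuous cost and any marginals on Polish spaces, we answer this question up to a logarithmic factor and an additive term of order $N^{-1/2}$. The answer is a quantity $\Phi_N$ that trades the suboptimality of a plan against its ``effective number of facilities.'' A one-pass stochastic approximation algorithm has expected error $O(\Phi_N\sqrt{\log N}+N^{-1/2})$ on every instance. Conversely, once the source is perturbed by a Dirichlet process at the scale of sampling noise, every method has expected error at least $c_0\Phi_N/\sqrt{\log N}-N^{-1/2}$, even if it is told the unperturbed instance. Both results also cover bounded expected-cost objectives. We show that softmax tie-breaking can require exponentially more samples than our algorithm. For two unit-covariance Gaussians in dimension $d\geq 2$, Euclidean cost, and a positive threshold below the distance between the means, we find $\Phi_N\asymp N^{-2/(d+3)}$.
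\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal transport problem asks for the best coupling $\pi$ of two given distributions, a source $\mu$ and a target $\nu$ \citep{Vi03}. One may think of $X\sim\mu$ as a customer, of $Y\sim\nu$ as the facility that serves the customer, and of $\nu$ as a list of capacities. Usually ``best'' refers to the mean of a cost $c(X,Y)$. \cite{ZhRy26} instead study
\begin{equation}\label{eq:obj}
\inf_\pi\ \inf\left\{t:\pi(c\leq t)\geq\alpha\right\},\qquad \alpha\in(0,1),
\end{equation}
when there are $K$ facilities and $\mu$ is accessible through simulation. They reduce (\ref{eq:obj}) to a family of \emph{threshold problems} $\alpha^*(t)=\max_\pi\pi(c\leq t)$. In a threshold problem, many assignments are equally good, and ties must be broken so that capacities are respected. Zhu and Ryzhov select the tie-breaking rule of maximum entropy, which is a softmax. Under density assumptions, they give an $O(N^{-1/2})$ rate for learning it from $N$ samples.

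Their work raises two questions. First, entropy is chosen for convenience, on the grounds that all valid tie-breaking rules are optimal. Are they also equally easy to learn? Second, the constants in their analysis grow with $K$, and the authors doubt that optimal plans can be computed for general continuous marginals. What can be achieved when $K$ is very large or infinite?

The two questions have a common answer. For a plan with density $r$ relative to $\mu\otimes\nu$, define
\begin{equation}\label{eq:K}
\cK(r)=\left(\int\Big(\int r(x,y)^2\mu(dx)\Big)^{1/2}\nu(dy)\right)^2 .
\end{equation}
We call this the \emph{effective number of facilities}. It equals $K$ for a partition of the customers into $K$ equally likely zones, and $1$ for the independent coupling. We prove that the error attainable with $N$ samples is governed by
\begin{equation}\label{eq:informal}
\Phi_N=\inf_r\Big\{\text{suboptimality of }r+\sqrt{\cK(r)/N}\Big\},
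\end{equation}
where $r$ may leave some mass unassigned. The error of a learned rule is its shortfall in the objective plus the total variation distance between its facility loads and $\nu$. Both are evaluated on new customers. Thus the freedom to break ties has statistical value: a problem is as easy as its least informative near-optimal plan.

The argument has four steps.
\begin{enumerate}
\item We prove a local lower bound at every instance. The source is replaced by a random one, under which each fixed bounded statistic moves by $O(N^{-1/2})$. Any learner that succeeds on the random source can be converted into a plan that makes (\ref{eq:informal}) small.
\item We give an algorithm that competes with every $r$ in (\ref{eq:informal}) at once. It maintains a price and a scale for each facility. It is not told $\Phi_N$, and it uses no geometric information about the cost.
\item We pass from a given threshold to the unknown optimal quantile. We also compare the algorithm with softmax tie-breaking.
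\item We bound $\Phi_N$ for continuous marginals, and find its exact order in two examples.
\end{enumerate}

Duality for threshold problems goes back to \cite{St65}. Their value also describes the optimal adversarial risk in classification \citep{BhCuMi19,PyJo19}, whose estimation is studied by \cite{Jo20}. See \cite{WaZh26} for related distorted objectives. The statistical literature on plans mostly estimates one distinguished solution, such as a Brenier map \citep{PoDiNi23} or a regularized coupling \citep{GoNuSt26}. \cite{NiGo25} instead score a kernel by an optimality gap plus a feasibility gap, as we do. They consider expected cost, measure feasibility in Wasserstein distance, and obtain worst-case rates. We use total variation because it is the fraction of customers who find their facility full. Softmax rules also appear, as proportional weights, in online matching \citep{AgZaMi18,LaMoRaXu21}.

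Several of our ingredients are borrowed. For a coupling, $\log\cK$ is the mutual information of order two of \cite{Si69}. Its role in approximating the output of a \emph{fixed} channel from sampled inputs is known from the theory of soft covering \citep{HaVe93,YaCu19}. In our problem the channel must itself be learned. Our algorithm combines stochastic dual methods for transport and allocation \citep{GeCuPeBa16,AgDe15}, quadratic regularization \citep{BlSeRo18}, and the coordinatewise stepsizes of \cite{DuHaSi11}.

Our contributions are the following. 1) For any marginals on Polish spaces and any lower semicontinuous cost, we determine the local error of learning a threshold plan, up to a factor $O(\log N)$ and an additive $O(N^{-1/2})$. The same theorem covers classical transport with bounded cost. 2) A single explicit algorithm attains this error, given the ability to integrate against $\nu$. 3) We construct semidiscrete problems on which it needs $O(k^3\log k)$ samples for an accuracy that no softmax learner can guarantee with $2^k/100$. 4) We show that the square-root rate does not extend to continuous marginals. Near a pair of unit-covariance Gaussians in the plane, with Euclidean cost, the local rate is $N^{-2/5}$ up to logarithms.

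\section{Modeling and analysis}\label{sec:model}

Let $\mu,\nu$ be Borel probability measures on Polish spaces $\cX,\cY$. We write $\mu f=\int f\,d\mu$ and assume $N\geq2$. The letters $C$ and $c_0$ denote positive universal constants unless stated otherwise. Fix an upper semicontinuous reward $g:\cX\times\cY\to[0,1]$, and let
\[
V(\mu)=\max_\pi\int g\,d\pi ,
\]
where $\pi$ ranges over couplings of $\mu$ and $\nu$. By Kantorovich duality \citep[Thm.~1.3]{Vi03}, the maximum is attained and equals the infimum of $\mu\phi+\nu\psi$ over bounded continuous $\phi,\psi$ with $\phi(x)+\psi(y)\geq g(x,y)$. In particular, $V$ is concave and upper semicontinuous.

Our main example is $g=1_{\{c\leq t\}}$ for a real-valued lower semicontinuous cost $c$. Then $V(\mu)=\alpha^*(t)$. This function of $t$ is nondecreasing, and is right-continuous because the set of couplings is compact. The value of (\ref{eq:obj}) is therefore $t^*(\alpha)=\min\{t:\alpha^*(t)\geq\alpha\}$. Taking $g=1-c$, for $c$ with values in $[0,1]$, gives classical transport.

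A \emph{rule} is a Markov kernel $\rho(dy\mid x)$. It produces a joint law $\mu\otimes\rho$ with second marginal $\mu\rho$. Its error is
\begin{equation}\label{eq:loss}
\cL(\rho;\mu)=\Big(V(\mu)-\int g\,d(\mu\otimes\rho)\Big)_++\TV(\mu\rho,\nu).
\end{equation}
This vanishes exactly when $\mu\otimes\rho$ is an optimal plan. Unlike the criterion of \cite{ZhRy26}, it does not single out one such plan. A \emph{learner} knows $g$ and $\nu$, and maps independent samples $X^1,\ldots,X^N$ from the source, measurably and possibly at random, to a rule $\hat\rho$.

Section \ref{sec:eff} defines $\Phi_N$ and records two properties. Section \ref{sec:lower} gives the lower bound.

\subsection{The effective number of facilities}\label{sec:eff}

A \emph{partial plan} is a Borel function $r\geq0$ such that
\begin{equation}\label{eq:partial}
\int r(x,y)\nu(dy)\leq1\ \text{ for all }x,\qquad \int r(x,y)\mu(dx)\leq1\ \text{ for all }y .
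\end{equation}
Constraints that hold almost everywhere can be enforced everywhere by setting $r=0$ on null rows and columns. Let $\cR(\mu)$ be the set of partial plans. Write $\langle g,r\rangle=\iint gr\,d\mu\,d\nu$ and $\sigma_r(y)=\|r(\cdot,y)\|_{L^2(\mu)}$, so that $\sqrt{\cK(r)}=\nu\sigma_r$ is a norm of $r$. The precise form of (\ref{eq:informal}) is
\begin{equation}\label{eq:Phi}
\Phi_N(\mu)=V(\mu)-W_N(\mu),\qquad W_N(\mu)=\sup_{r\in\cR(\mu)}\Big\{\langle g,r\rangle-\sqrt{\cK(r)/N}\Big\}.
\end{equation}
For threshold problems we also write $\Phi_N(t)$. Every partial plan can be completed to a coupling, so $0\leq\Phi_N\leq V$.

We will often use the following operation. Suppose that $r\geq0$ satisfies only the first constraint in (\ref{eq:partial}), and has loads $m(y)=\mu r(\cdot,y)$. Dividing by $\max\{1,m(y)\}$ gives a partial plan, which we call the \emph{trimmed} plan. The mass removed is $\nu(m-1)_+$, and so
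\begin{equation}\label{eq:trim}
\langle g,r\rangle\leq V(\mu)+\nu(m-1)_+ .
\end{equation}

Upper bounds on $\Phi_N$ come from exhibiting plans. Lower bounds come from dual variables that violate each facility's constraint by an amount too small to detect.

\begin{prop}\label{prop:dual}
Let $\phi,\psi\geq0$ be Borel functions such that $\mu\big(g(\cdot,y)-\phi-\psi(y)\big)_+^2\leq1/N$ for every $y$. Then $\Phi_N(\mu)\geq V(\mu)-\mu\phi-\nu\psi$.
\end{prop}

\begin{proof}
For $r\in\cR(\mu)$, we have $\langle g,r\rangle\leq\mu\phi+\nu\psi+\langle(g-\phi-\psi)_+,r\rangle$. By the Cauchy--Schwarz inequality in $x$, the last term is at most $\nu\sigma_r/\sqrt N$.
\end{proof}

Next, fluctuations at the scale of sampling noise do not make a problem much harder.

\begin{prop}\label{prop:random}
Let $\mu'$ be a random probability measure with $\E\mu'=\mu$ and $\mathrm{Var}(\mu'f)\leq\mu f^2/N$ for all $f\in L^2(\mu)$. Then
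\[
W_N(\mu)\leq\E V(\mu')\leq V(\mu),\qquad \E\Phi_N(\mu')\leq2\Phi_N(\mu),
\]
where the last expectation may be read as an outer expectation.
\end{prop}

\begin{proof}
The dual formula gives $\E V(\mu')\leq V(\mu)$. Fix $r\in\cR(\mu)$ with $\cK(r)<\infty$. Its loads under $\mu'$ satisfy $\E(m(y)-1)_+\leq\sigma_r(y)/\sqrt N$. Let $r'\in\cR(\mu')$ be the trimmed plan. Computing its reward and its value of $\cK$ under $\mu'$, we get
\[
\E\langle g,r'\rangle\geq\langle g,r\rangle-\sqrt{\cK(r)/N},\qquad \E\sqrt{\cK(r')}\leq\sqrt{\cK(r)},
\]
the second by Jensen's inequality. The remaining claims follow by optimizing over $r$.
\end{proof}

\subsection{A lower bound at every instance}\label{sec:lower}

No lower bound can hold for one source alone, since a learner may guess that source. We therefore perturb it. Let $D$ be a Dirichlet process with parameter $N\mu$ \citep{Fe73}. That is, for each finite partition $(A_i)$ of $\cX$, the vector $(D(A_i))$ is Dirichlet with parameters $(N\mu(A_i))$. Set
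\begin{equation}\label{eq:prior}
\mu'=\tfrac12\mu+\tfrac12D .
\end{equation}
We have $\E D=\mu$ and $\mathrm{Var}(Df)=\mathrm{Var}_\mu(f)/(N+1)$. Thus Proposition \ref{prop:random} applies to $D$ and to $\mu'$.

\begin{thm}\label{thm:lower}
Fix $\mu,\nu,g$ as above. Draw $\mu'$ from (\ref{eq:prior}), and then draw $N$ independent samples from $\mu'$. Every learner, including one that knows $\mu$, satisfies
\[
\E\,\cL(\hat\rho;\mu')\geq c_0\frac{\Phi_N(\mu)}{\sqrt{\log N}}-\frac1{\sqrt N}.
\]
\end{thm}

The proof is in the Appendix and has two parts. First, a rule whose loads are accurate in spite of the posterior uncertainty about $D$ must carry little information about $X$. Averaging such rules gives a partial plan for $\mu$ with small $\cK$. Second, this plan competes only with $\E V(\mu')$, which could be well below $V(\mu)$. The unperturbed half of (\ref{eq:prior}) lets us close that gap by concavity.

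The perturbed source has atoms. Theorem \ref{thm:lower} therefore does not exclude faster rates when the source is known to be smooth or parametric. In a semidiscrete threshold problem, however, atoms can be avoided. A customer matters only through the set of facilities within reach, so we may apply the theorem to the finite space of these types and keep the conditional law of $X$ within each type unchanged.

\section{Algorithms and performance guarantees}\label{sec:alg}

Section \ref{sec:rule} learns a rule for a given reward. Section \ref{sec:quantile} treats the unknown threshold $t^*(\alpha)$, and Section \ref{sec:softmax} makes the comparison with softmax rules. The three theorems are proved in the Appendix.

\subsection{Learning the assignment rule}\label{sec:rule}

The algorithm keeps a price $\theta_n(y)\in[0,2]$ and a scale $s_n(y)$. Initially $\theta_0\equiv0$, and $s_0\geq\sqrt N$ is a constant. The default is $s_0=\sqrt N$. For $n=1,\ldots,N$, define
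\begin{equation}\label{eq:response}
r^n(x,y)=\tfrac14\,s_{n-1}(y)\big(g(x,y)-\theta_{n-1}(y)-\xi^n(x)\big)_+ ,
\end{equation}
where $\xi^n(x)$ is the smallest number in $[0,1]$ for which $\int r^n(x,y)\nu(dy)\leq1$. Observe $X^n$, put $R_n(y)=r^n(X^n,y)$, and update
\begin{equation}\label{eq:update}
s_n=\sqrt{s_{n-1}^2+R_n^2},\qquad \theta_n=\mathrm{proj}_{[0,2]}\Big(\theta_{n-1}+\frac{R_n-1}{s_n}\Big).
\end{equation}
A facility's scale grows when it receives concentrated assignments. It then responds more strongly in (\ref{eq:response}), and its price moves more slowly.

Let $\bar r=\frac1N\sum_nr^n$ and $\hat m=\frac1N\sum_nR_n$. Let $q$ be the probability density, relative to $\nu$, proportional to the unused capacity $(1-\hat m)_+$. If there is none, take $q\equiv1$. The output is
\begin{equation}\label{eq:output}
\rho^N(dy\mid x)=\Big[\bar r(x,y)+\Big(1-\int\bar r(x,y')\nu(dy')\Big)q(y)\Big]\nu(dy).
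\end{equation}
With $K$ facilities, an iteration takes $O(K\log K)$ arithmetic operations. For general $\nu$ we assume exact integration against $\nu$, and our guarantees concern the number of samples.

\begin{thm}\label{thm:upper}
For every $\mu,\nu,g$ as in Section \ref{sec:model} and every $r\in\cR(\mu)$,
\begin{equation}\label{eq:oracle}
\E\,\cL(\rho^N;\mu)\leq C\left[V(\mu)-\langle g,r\rangle+\frac{s_0}N+\frac1{\sqrt N}\int\sigma_r\sqrt{\log\big(e+\sqrt N\sigma_r/s_0\big)}\,d\nu\right].
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] With $s_0=\sqrt N$, the expected error is at most $C\big(\Phi_N(\mu)\sqrt{\log N}+N^{-1/2}\big)$.
\item[(b)] If $\iint r^2d\mu\,d\nu\leq M$ for some $M\geq1$, and $s_0=\sqrt{MN}$, it is at most $C\big(V(\mu)-\langle g,r\rangle+\sqrt{M/N}\big)$.
\end{enumerate}
\end{thm}

With $K$ facilities of capacities $p_k$, every coupling has a density $r(x,k)\leq1/p_k$. Part (b) then applies with $M=K$. It gives error $O(\sqrt{K/N})$, with no density assumptions and no lower bound on the capacities.

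Combining Theorem \ref{thm:lower}, Theorem \ref{thm:upper}(a) and Proposition \ref{prop:random} gives our main conclusion.

\begin{corol}\label{cor:main}
For every $\mu,\nu,g$ as in Section \ref{sec:model}, with samples from the source (\ref{eq:prior}) and $s_0=\sqrt N$,
\[
c_0\frac{\Phi_N(\mu)}{\sqrt{\log N}}-\frac1{\sqrt N}\ \leq\ \inf_{\hat\rho}\E\,\cL(\hat\rho;\mu')\ \leq\ \E\,\cL(\rho^N;\mu')\ \leq\ C\Big(\Phi_N(\mu)\sqrt{\log N}+\frac1{\sqrt N}\Big).
\]
\end{corol}

We call the infimum in this display the \emph{local error} at $\mu$. The learners in the infimum may be designed for $\mu$, while $\rho^N$ is the same algorithm for all sources.

\subsection{Learning at the optimal quantile}\label{sec:quantile}

For problem (\ref{eq:obj}), the analog of (\ref{eq:loss}) is
\[
\cL^\alpha(\rho;\mu)=\big(\alpha-(\mu\otimes\rho)(c\leq t^*(\alpha))\big)_++\TV(\mu\rho,\nu),
\]
where $t^*(\alpha)$ is computed for the source in the second argument. We use sample average approximation for the threshold, as \cite{ZhRy26} do, but lower the level by a tolerance $\eta$. Let $\hat\alpha(t)$ be the value of the threshold problem for the empirical measure of $N$ samples, and let $\hat t=\min\{t:\hat\alpha(t)\geq\alpha-\eta\}$. Then run (\ref{eq:response})--(\ref{eq:output}) on $N$ new samples, with $g=1_{\{c\leq\hat t\}}$ and $s_0=\sqrt N$.

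\begin{thm}\label{thm:quantile}
Let $c$ be lower semicontinuous.
\begin{enumerate}
\item[(a)] Suppose that $2\sqrt{\log N/N}\leq\eta<\alpha/2$, and that $\Phi_N(t)\leq\eta/2$ for all $t\in[t^*(\alpha-2\eta),t^*(\alpha)]$. Then the procedure above satisfies $\E\,\cL^\alpha(\rho^N;\mu)\leq C\eta\sqrt{\log N}$.
\item[(b)] For every $t$, there is a deterministic level $\alpha'$ with $0<\alpha^*(t)-\alpha'\leq\Phi_N(t)+C\sqrt{\log N/N}$ and the following property. If $\alpha'>0$, every learner that uses $N$ samples from (\ref{eq:prior}) has
\[
\E\,\cL^{\alpha'}(\hat\rho;\mu')\geq c_0\Phi_N(t)/\sqrt{\log N}-C\sqrt{\log N/N}.
\]
\end{enumerate}
\end{thm}

\subsection{Comparison with softmax tie-breaking}\label{sec:softmax}

A \emph{softmax rule} gives each facility a positive weight, and sends a customer to one of the facilities within reach with probability proportional to its weight. When $\alpha^*(t)=1$, a constant dual vector is optimal in the formulation of \cite{ZhRy26}, and the corresponding maximum-entropy rule has this form. The next result shows that restricting to this form can be expensive, however the weights are fitted.

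\begin{thm}\label{thm:softmax}
For each $k\geq2$, there is a threshold problem with $2^k+k-1$ facilities, and a finite family of sources with $\alpha^*(t)=1$, such that:
\begin{enumerate}
\item[(a)] On every source in the family, $\rho^N$ with $s_0=\sqrt N$ has expected error at most $C\sqrt{k\log k/N}$.
\item[(b)] If $N\leq2^k/100$, every learner that outputs softmax rules has expected error at least $1/(160k)$ on some source in the family.
\end{enumerate}
\end{thm}

Thus accuracy $1/(200k)$ takes $O(k^3\log k)$ samples with our algorithm, and exponentially many with a softmax. This is compatible with an asymptotic $O(N^{-1/2})$ rate for a softmax learner. It shows that the constant in such a rate can be exponentially larger than necessary.

\section{Application: continuous marginals}\label{sec:app}

By Corollary \ref{cor:main}, finding a local rate is now a deterministic problem. We begin by checking that continuous marginals are no obstacle to consistency. The proof is a block approximation in the spirit of \cite{CaDuPeSc17}.

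\begin{prop}\label{prop:consistent}
If $c$ is continuous and $\alpha^*$ is continuous at $t$, then $\Phi_N(t)\to0$. With $s_0=\sqrt N$, also $\E\,\cL(\rho^N;\mu)\to0$.
\end{prop}

\begin{proof}
Take an optimal coupling for the threshold $t-h$, and restrict it to the open set $\{c<t\}$. This set is a countable disjoint union of Borel rectangles. On each rectangle, replace the coupling by the product measure with the same marginals. The result is a partial plan $r$ with reward at least $\alpha^*(t-h)$. Insert $\min\{r,M\}$ in (\ref{eq:Phi}) and (\ref{eq:oracle}). Let $N\to\infty$, then $M\to\infty$, and then $h\to0$.
\end{proof}

For costs that are smooth in $x$, there is a rate that depends only on the dimension of $X$. The remaining results of this section are proved in the Appendix.

\begin{thm}\label{thm:smooth}
Let $\cX$ be a closed subset of the Euclidean unit ball of $\R^d$, and let $c$ be continuous. Suppose that there is a Borel map $\omega(x,y)\in\R^d$ with $\|\omega\|_2\leq1$ and
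\begin{equation}\label{eq:semiconcave}
c(x',y)\leq c(x,y)+\omega(x,y)^\top(x'-x)+\|x'-x\|_2^2\qquad\text{for all }x,x',y .
\end{equation}
Then there is $C_d$, depending only on $d$, such that for all $\mu,\nu,t$ and $0<h\leq3/4$,
\[
\Phi_N(t)\leq\alpha^*(t)-\alpha^*(t-h)+C_d\,h^{-(d+1)/4}N^{-1/2}.
\]
In particular, $\Phi_N(t)=O(N^{-2/(d+5)})$ if $\alpha^*(t)-\alpha^*(t-h)=O(h)$.
\end{thm}

After rescaling, (\ref{eq:semiconcave}) holds for any cost whose first two $x$-derivatives are uniformly bounded on a compact convex set. Thresholds are unaffected by increasing transformations of the cost, so Euclidean distance on bounded sets is covered as well.

For lower bounds, let $c(x,y)=\|x-y\|_2$ on $\R^d$ and $t>0$. Given a nonempty closed set $F$, let $F_s$ be the set of points within distance $s$ of $F$, and define
\[
b(s)=\mu(F_{s+t})+1-\nu(F_s).
\]
Facilities in $F_s$ can only reach customers in $F_{s+t}$, so $b(s)\geq\alpha^*(t)$. When equality holds, $F_s$ is a bottleneck of the problem. The next result says that a smooth bottleneck rules out the square-root rate for $d\geq2$.

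\begin{thm}\label{thm:bottleneck}
Suppose that $\mu$ has a bounded density and that $b(s_*)=\alpha^*(t)$ for some $s_*>0$. Suppose also that the difference quotients of $s\mapsto\mu(F_s)$ are bounded below by a positive constant near $s_*+t$.
\begin{enumerate}
\item[(a)] If $b$ is twice differentiable at $s_*$, then $\Phi_N(t)=\Omega(N^{-2/(d+3)})$.
\item[(b)] If $b$ is constant near $s_*$, then $\Phi_N(t)=\Omega(N^{-2/(d+5)})$.
\end{enumerate}
\end{thm}

Both exponents are attained. Let $e_1$ be the first coordinate vector.

\begin{thm}\label{thm:examples}
Let $c(x,y)=\|x-y\|_2$, $d\geq2$ and $t>0$. As $N\to\infty$, with constants depending on the instance:
\begin{enumerate}
\item[(a)] If $\mu=\mathcal N(0,I_d)$ and $\nu=\mathcal N(ae_1,I_d)$ with $a>t$, then $\Phi_N(t)\asymp N^{-2/(d+3)}$.
\item[(b)] If $\mu$ is uniform on $[0,1]^d$ and $\nu$ is its translate by $(t+\frac12)e_1$, then $\Phi_N(t)\asymp N^{-2/(d+5)}$.
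\end{enumerate}
\end{thm}

In the plane, which is the setting of geographical partitioning, the two local errors are $N^{-2/5}$ and $N^{-2/7}$, up to factors of $\sqrt{\log N}$. The same algorithm attains both.

\section{Conclusion}\label{sec:conc}

When the source is known, all valid tie-breaking rules are equally good. When it must be sampled, the choice among them determines how much data is needed. We have shown that, up to logarithms and a square-root term, the local error at any instance is the best tradeoff between suboptimality and the effective number of facilities. This description makes no distinction between discrete and continuous targets, or between threshold and bounded expected-cost objectives. Our upper and lower bounds differ by a factor of order $\log N$, and we have not determined how much of this factor is necessary.

\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

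For a probability measure $H$, call $\chi:\cX\to[0,1]$ an \emph{$H$-test} if $H\chi^2\leq1/N$. For Borel $f:\cX\to[0,1]$, let $|f|_H$ be the supremum of $H(f\chi)$ over $H$-tests. We need the following lemma, proved in Section \ref{sec:lemma}.

\begin{lem}\label{lem:test}
Let $H$ and $f$ be as above.
\begin{enumerate}
\item[(a)] There is $f'$ with $0\leq f'\leq f$ and $H(f-f')+\sqrt{Hf'^2/N}\leq|f|_H$.
\item[(b)] If $D$ is a Dirichlet process with parameter $nH$ and $N\leq n\leq2N$, then
$|f|_H\leq5\big(\E|Df-Hf|+Hf/\sqrt N\big)$.
\end{enumerate}
\end{lem}

Let $\ell=\E\,\cL(\hat\rho;\mu')$. Generate each sample by tossing a fair coin and then drawing from $D$ or from $\mu$. Let $I$ index the samples drawn from $D$. Let $\mathcal F$ be generated by the samples, the coins and the learner's internal randomness. By conjugacy \citep[Thm.~1]{Fe73}, given $\mathcal F$, the measure $D$ is a Dirichlet process with parameter
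\[
nH=N\mu+\sum_{i\in I}\delta_{X^i},\qquad n=N+|I|\in[N,2N].
\]
Since $\mu\leq2H$, the posterior mean $\bar\mu=\E(\mu'\mid\mathcal F)=\frac12(\mu+H)$ satisfies $\bar\mu\leq\frac32H$.

Define $\bar\pi=\E(\mu'\otimes\hat\rho)=\E(\bar\mu\otimes\hat\rho)$. Its first marginal is $\mu$, so $\bar\pi=\mu\otimes\bar\rho$ for a deterministic rule $\bar\rho$. By the definition of $\ell$,
\begin{equation}\label{eq:pibar}
\int g\,d\bar\pi\geq\E V(\mu')-\ell,\qquad \TV(\mu\bar\rho,\nu)\leq\ell .
\end{equation}

\emph{Step 1: the learned rule carries little information.} Let $(E_j)$ be a finite Borel partition of $\cY$. Put $p_j=\nu(E_j)$, $f_j=\hat\rho(E_j\mid\cdot)$ and $\bar f_j=\bar\rho(E_j\mid\cdot)$. We have $\sum_j\E|\mu'f_j-p_j|\leq2\ell$. By Jensen's inequality, the same holds with $\bar\mu$ in place of $\mu'$. Since $D-H=2(\mu'-\bar\mu)$, it follows that $\sum_j\E|Df_j-Hf_j|\leq8\ell$. Apply Lemma \ref{lem:test}(b) conditionally on $\mathcal F$, and use $\sum_jf_j=1$, to obtain
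\begin{equation}\label{eq:step1}
\sum_j\E|f_j|_H\leq40\ell+5N^{-1/2}.
\end{equation}

\emph{Step 2: so does the averaged rule.} Fix a $\mu$-test $\chi$, and let $Z=\sum_{i\in I}\chi(X^i)^2$. Since $2^u\leq1+u$ on $[0,1]$, we have $\E(2^Z\mid D)\leq\exp(\frac N2D\chi^2)$. Let $T$ be a $\mathrm{Gamma}(N,1)$ variable independent of $D$. Then $\Gamma=TD$ is a gamma process with parameter $N\mu$, and $\E(\Gamma\mid D)=ND$. Jensen's inequality and the Laplace functional of $\Gamma$ give
\[
\E2^Z\leq\E\exp\big(\tfrac12\Gamma\chi^2\big)=\exp\big(-N\mu\log(1-\tfrac12\chi^2)\big)\leq2^{N\mu\chi^2}\leq2 .
\]
Let $\Lambda=\log_2(4N)$. Because $NH\chi^2\leq1+Z$, Markov's inequality shows that $\chi/\sqrt\Lambda$ is an $H$-test with probability at least $1-1/N$. On that event, $\bar\mu(f_j\chi)\leq\frac32\sqrt\Lambda\,|f_j|_H$. On its complement, we use $\bar\mu(f_j\chi)\leq p_j+|\bar\mu f_j-p_j|$. Hence
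\[
\mu(\bar f_j\chi)=\E\,\bar\mu(f_j\chi)\leq\tfrac32\sqrt\Lambda\,\E|f_j|_H+\frac{p_j}N+\E|\bar\mu f_j-p_j| .
\]
Take the supremum over $\chi$ separately for each $j$, and sum. By (\ref{eq:step1}),
\begin{equation}\label{eq:step2}
\sum_j|\bar f_j|_\mu\leq\varepsilon,\qquad \varepsilon:=C\sqrt{\log N}\,\big(\ell+N^{-1/2}\big).
\end{equation}
This bound does not depend on the partition.

\emph{Step 3: extracting a partial plan.} Lemma \ref{lem:test}(a) gives $0\leq f_j'\leq\bar f_j$ with
\[
\sum_j\Big[\mu(\bar f_j-f_j')+\sqrt{\mu f_j'^2/N}\Big]\leq\varepsilon .
\]
For $y\in E_j$, put $r(x,y)=f_j'(x)/\max\{p_j,\mu\bar f_j\}$, with $r=0$ if $p_j=0$. This is a partial plan. Its mass falls short of $\sum_j\mu f_j'$ by at most $\sum_j(\mu\bar f_j-p_j)_+\leq\ell$. Next, set $r=0$ on each cell where $\sigma_r>\sqrt N$. Such a cell carries mass at most $p_j\leq p_j\sigma_r/\sqrt N\leq\sqrt{\mu f_j'^2/N}$. The resulting $r\in\cR(\mu)$ has $\sigma_r\leq\sqrt N$ and satisfies
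\begin{equation}\label{eq:step3}
\langle1,r\rangle\geq1-\varepsilon-\ell,\qquad \sqrt{\cK(r)/N}\leq\varepsilon,\qquad \iint_{A\times E}r\,d\mu\,d\nu\leq\bar\pi(A\times E),
\end{equation}
for every Borel $A$ and every union of cells $E$.

Carry out this construction along a refining sequence of partitions that generates the Borel sets of $\cY$. The plans are bounded in $L^2(\mu\otimes\nu)$, so a subsequence converges weakly. We call the limit $r$ again. The constraints (\ref{eq:partial}), read almost everywhere, and the inequalities (\ref{eq:step3}) define closed convex subsets of $L^2$. They therefore hold for the limit, with $E$ any union of cells from any partition in the sequence. By the monotone class theorem, $r\,d\mu\,d\nu\leq d\bar\pi$ as measures. The difference has mass at most $\varepsilon+\ell$, and $g\leq1$. Together with (\ref{eq:pibar}), this gives
\begin{equation}\label{eq:step3b}
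W_N(\mu)\geq\langle g,r\rangle-\varepsilon\geq\E V(\mu')-2\varepsilon-2\ell .
\end{equation}

\emph{Step 4: concavity.} By concavity of $V$ and Proposition \ref{prop:random} applied to $D$,
\[
\E V(\mu')\geq\tfrac12V(\mu)+\tfrac12\E V(D)\geq\tfrac12V(\mu)+\tfrac12W_N(\mu).
\]
Substituting into (\ref{eq:step3b}) yields $\Phi_N(\mu)\leq4(\varepsilon+\ell)\leq C\sqrt{\log N}\,(\ell+N^{-1/2})$, which is the claim.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

Since $R_n\leq s_{n-1}/4$, all iterates are bounded. Factoring $R_n^2=s_n^2-s_{n-1}^2$, and using $u\leq2\log(1+u)$ on $[0,1]$, we get
\begin{equation}\label{eq:increments}
2(s_n-s_{n-1})\leq\frac{R_n^2}{s_{n-1}}\leq\frac94(s_n-s_{n-1}),\qquad \sum_n\frac{R_n^2}{s_{n-1}^2}\leq4\log\frac{s_N}{s_0}.
\end{equation}
Let $m(y)=\mu\bar r(\cdot,y)$ be the true loads of $\bar r$, and define
\[
G=\langle g,\bar r\rangle,\qquad O=\nu(\hat m-1)_+,\qquad S=\nu s_N/N .
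\]

\emph{Step 1: observed loads are close to true loads.} Fix $y$. The function $r^n$ depends only on $X^1,\ldots,X^{n-1}$, so $d_n=R_n(y)-\mu r^n(\cdot,y)$ is a martingale difference sequence. Let $M_k=\sum_{n\leq k}d_n/\sqrt{s_{n-1}}$. By Doob's inequality and (\ref{eq:increments}),
\[
\E\max_kM_k^2\leq4\,\E\sum_nR_n^2/s_{n-1}\leq9\,\E s_N .
\]
Summation by parts gives $|\sum_nd_n|\leq2\sqrt{s_N}\max_k|M_k|$. By the Cauchy--Schwarz inequality, $\E|\sum_nd_n|\leq6\,\E s_N$. Integrating over $y$,
\begin{equation}\label{eq:loads}
\E\,\nu|m-\hat m|\leq6\,\E S .
\end{equation}

\emph{Step 2: prices.} Fix $y$ and $\theta\in[0,2]$. Projection is nonexpansive, so (\ref{eq:update}) implies
\[
(\theta-\theta_{n-1})(R_n-1)\leq\frac{s_n}2\big[(\theta_{n-1}-\theta)^2-(\theta_n-\theta)^2\big]+\frac{R_n^2+1}{2s_n}.
\]
The first terms on the right sum to at most $2s_N$, because $s_n$ is nondecreasing. The second terms sum to at most $s_N-s_0+N/(2s_0)\leq s_N$. Choosing the better of $\theta=0$ and $\theta=2$ gives
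\begin{equation}\label{eq:regret}
\sum_n\theta_{n-1}(R_n-1)\geq2N(\hat m-1)_+-3s_N .
\end{equation}

\emph{Step 3: comparison with $r$.} Write $g_n=g(X^n,\cdot)$, $R_n^*=r(X^n,\cdot)$ and $\xi=\xi^n(X^n)$. By (\ref{eq:response}), $g_n-\theta_{n-1}\leq\xi+4R_n/s_{n-1}$, with equality where $R_n>0$. Also, either $\xi=0$ or $\nu R_n=1$, while $\nu R_n^*\leq1$. Consequently,
\begin{equation}\label{eq:kkt}
\nu\big[g_n(R_n-R_n^*)\big]\geq\nu\Big[\theta_{n-1}(R_n-1)+\theta_{n-1}(1-R_n^*)+4\,\frac{R_n^2-R_nR_n^*}{s_{n-1}}\Big].
\end{equation}
Let $B=(\sum_nR_n^{*2})^{1/2}$. When $B>0$, we have $\log(s_N/s_0)\leq\log(1+B/s_0)+s_N/B$. The Cauchy--Schwarz inequality, (\ref{eq:increments}), and $2\sqrt{Bs_N}\leq B+s_N$ now give
\begin{equation}\label{eq:cross}
\sum_n\frac{R_nR_n^*}{s_{n-1}}\leq2B\sqrt{\log(s_N/s_0)}\leq s_N+3B\sqrt{\log(e+B/s_0)} .
\end{equation}
This also holds when $B=0$. For each $y$, we have $\E B^2=N\sigma_r^2$, and hence
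\[
\E\Big[B\sqrt{\log(e+B/s_0)}\Big]\leq\sqrt N\sigma_r\sqrt{\log(e+\sqrt N\sigma_r/s_0)}
\]
by the Cauchy--Schwarz and Jensen inequalities. Moreover, $\E[\theta_{n-1}(1-R_n^*)]\geq0$ by (\ref{eq:partial}) and independence.

Sum (\ref{eq:kkt}) over $n$, insert (\ref{eq:increments}), (\ref{eq:regret}) and (\ref{eq:cross}), divide by $N$, and take expectations. The coefficient of $s_N$ is $-3+8-4=1$. We obtain
\begin{equation}\label{eq:key}
\E G\geq V(\mu)-\Delta+2\,\E O+\E S,
\end{equation}
where
\[
\Delta=V(\mu)-\langle g,r\rangle+\frac{8s_0}N+\frac{12}{\sqrt N}\int\sigma_r\sqrt{\log(e+\sqrt N\sigma_r/s_0)}\,d\nu .
\]

\emph{Step 4: conclusion.} The function $\E\bar r$ has loads $\E m=\E\hat m$. Thus (\ref{eq:trim}) and Jensen's inequality give $\E G\leq V(\mu)+\E O$. Comparing with (\ref{eq:key}), we find $\E O+\E S\leq\Delta$. By (\ref{eq:loads}), the variable $J=O+\nu|m-\hat m|$ has $\E J\leq6\Delta$.

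Applying (\ref{eq:trim}) to $\bar r$ gives $G\leq V(\mu)+J$. Therefore
\[
\E(V(\mu)-G)_+=V(\mu)-\E G+\E(G-V(\mu))_+\leq7\Delta .
\]
The reward of $\rho^N$ is at least $G$. Its second marginal has density $m+(1-\nu m)q$, which is within $\nu|m-\hat m|$ of $\hat m+(1-\nu\hat m)q$ in total variation. Since $1-\nu\hat m\leq\nu(1-\hat m)_+$, the latter density exceeds $1$ by exactly $(\hat m-1)_+$. Hence $\TV(\mu\rho^N,\nu)\leq J$, and the expected error is at most $13\Delta$. This proves (\ref{eq:oracle}).

For (a), deleting the columns with $\sigma_r(y)>\sqrt N$ does not decrease the objective defining $W_N$. We may thus assume $\sigma_r\leq\sqrt N$, and the logarithm in (\ref{eq:oracle}) is then $O(\log N)$. For (b), use $\sqrt{\log(e+u)}\leq1+u$. The integral in (\ref{eq:oracle}) is at most $\nu\sigma_r+\nu\sigma_r^2/\sqrt M\leq2\sqrt M$.\qed

\subsection{Proof of Theorem \ref{thm:quantile}}

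Extend $V$ to finite measures $\lambda$ by maximizing $\int g\,d\pi$ over measures $\pi$ with marginals at most $\lambda$ and $\nu$. Then
\begin{equation}\label{eq:lipschitz}
0\leq V(\lambda+\lambda')-V(\lambda)\leq\lambda'(\cX).
\end{equation}

(a) Proposition \ref{prop:random}, applied to the empirical measure, gives $\alpha^*(t)-\Phi_N(t)\leq\E\hat\alpha(t)\leq\alpha^*(t)$. By (\ref{eq:lipschitz}), changing one sample changes $\hat\alpha(t)$ by at most $1/N$. McDiarmid's inequality bounds the probability of a deviation of size $\eta/2$, in a given direction, by $e^{-N\eta^2/2}\leq N^{-2}$.

At $t=t^*(\alpha)$ this yields $P(\hat t>t^*(\alpha))\leq N^{-2}$. For each $t<t^*(\alpha-2\eta)$ it yields $P(\hat t\leq t)\leq N^{-2}$, and we may let $t$ increase to $t^*(\alpha-2\eta)$. So $\hat t$ lies in the stated interval with probability at least $1-2N^{-2}$. On this event, $\alpha^*(\hat t)\geq\alpha-2\eta$ and $\hat t\leq t^*(\alpha)$. Hence $\cL^\alpha$ exceeds the error at the threshold $\hat t$ by at most $2\eta$. Apply Theorem \ref{thm:upper}(a) conditionally on $\hat t$. Off the event, use $\cL^\alpha\leq2$.

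(b) Take $g=1_{\{c\leq t\}}$. Write $D=\Gamma/T$, where $\Gamma$ is the sum of $N$ independent gamma processes with parameter $\mu$. Their masses $T_1,\ldots,T_N$ are standard exponential variables with sum $T$. Let $U=V(\mu/2+\Gamma/(2N))$. By (\ref{eq:lipschitz}), $|U-V(\mu')|\leq|T/N-1|/2$. Also, the Doob martingale of $U$ has increments bounded in absolute value by $(T_i+1)/(2N)$. Bernstein's inequality for conditionally subexponential increments, applied to $U$ and to $T$, gives
\[
P\big(|V(\mu')-\E V(\mu')|>\eta_N\big)\leq4/N,\qquad \eta_N=C\sqrt{\log N/N}.
\]
Set $\alpha'=\E V(\mu')-\eta_N$. By Proposition \ref{prop:random}, this level lies in the stated range. Outside the exceptional event, $\alpha'\leq V(\mu')\leq\alpha'+2\eta_N$, so the optimal $\alpha'$-quantile for $\mu'$ is at most $t$. Then $\cL(\hat\rho;\mu')\leq\cL^{\alpha'}(\hat\rho;\mu')+2\eta_N$. Since $\cL\leq2$ always, Theorem \ref{thm:lower} completes the proof.\qed

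\subsection{Proof of Theorem \ref{thm:softmax}}

There are $k$ layers of facilities, indexed cyclically by $0,\ldots,k-1$, each of capacity $1/k$. Layer $0$ consists of $m=2^k$ equal facilities, grouped into $m/2$ pairs. Every other layer is a single facility. There are $k$ types of customers, each of mass $1/k$. For $i\leq k-2$, type $i$ reaches all of layers $i$ and $i+1$. A customer of type $k-1$ reaches layer $k-1$ and one facility of layer $0$. That facility is uniform on a set $A$, which contains one member of each pair. The sources are indexed by $A$.

(a) Send type $i$ uniformly to layer $i$. For every $A$, this plan has reward $1$ and $\sigma_r\equiv\sqrt k$. Apply (\ref{eq:oracle}).

(b) Consider a softmax rule. Let $w_j$ be the weight of facility $j$ in layer $0$, and let $\bar w_i$ be the total weight of layer $i$. Put $a_j=w_j/(w_j+\bar w_{k-1})$. The probability $q_i$ that type $i$ goes to layer $i+1$ is
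\[
q_i=\frac{\bar w_{i+1}}{\bar w_i+\bar w_{i+1}}\quad(i\leq k-2),\qquad q_{k-1}=\frac2m\sum_{j\in A}a_j .
\]
Let $\tau$ be the total variation error. Layer $i$ receives $(1-q_i+q_{i-1})/k$, so $\max_iq_i-\min_iq_i\leq k\tau$.

We claim that $k\tau\leq0.01$ implies $q_{k-1}>0.09$. Suppose not. Then all $q_i\leq0.1$, and so $\bar w_0\geq9^{k-1}\bar w_{k-1}\geq2m\bar w_{k-1}$. Any $j$ with $w_j\geq\bar w_0/(2m)$ therefore has $a_j\geq1/2$. At most $18\%$ of $A$ can be of this kind, so at least $0.41m$ facilities have $w_j<\bar w_0/(2m)$. Type $0$ fills at most half of the capacity of each of them. Type $k-1$ sends them at most $0.09/k$ in total. Thus $k\tau\geq0.205-0.09$, a contradiction.

Now draw $A$ uniformly. By the claim and Markov's inequality,
\[
\E q_{k-1}\geq0.09(1-100k\,\E\tau).
\]
The sample reveals at most $N$ pairs. If $j$ belongs to an unrevealed pair, then $j\in A$ with conditional probability $1/2$, and this event changes the load of $j$ by $2a_j/(mk)$. Let $\Sigma$ be the sum of $a_j$ over all such $j$. Conditionally on the sample and the rule, the mean of $\tau$ is at least $\Sigma/(2mk)$, and the mean of $q_{k-1}$ is at most $(2N+\Sigma)/m$. For $N\leq m/100$, this gives $\E q_{k-1}\leq0.02+2k\,\E\tau$. Combining the two bounds, $11k\,\E\tau\geq0.07$. Hence $\E\tau\geq1/(160k)$, and some $A$ attains at least this average.\qed

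\subsection{Proof of Theorem \ref{thm:smooth}}

We make $X$ and $Y$ conditionally independent given a random ball. The result is a continuous version of a factored coupling \citep{Fo19}.

Given $(x,y)$, let $\omega=\omega(x,y)$, $z_0=x-\omega/2$ and $a_0=(\|\omega\|_2^2/4+h)^{1/2}\leq1$. Completing the square in (\ref{eq:semiconcave}) shows that $c(x',y)\leq c(x,y)+h$ whenever $x'\in\cX$ and $\|x'-z_0\|_2\leq a_0$. Define
\[
\mathcal B(x,y)=\big\{\zeta=(z,a)\in\R^{d+1}:\ \|z-x\|_2\leq a,\ \ \|z-z_0\|_2\leq a_0-a\big\}.
\]
For $\zeta\in\mathcal B(x,y)$, the ball with center $z$ and radius $a$ contains $x$, and $c(\cdot,y)\leq c(x,y)+h$ on its intersection with $\cX$.

The set $\mathcal B(x,y)$ is the intersection of an upward cone at $(x,0)$ and a downward cone at $(z_0,a_0)$. Translate $(x,0)$ to the origin. Since $a_0^2-\|z_0-x\|_2^2=h$, a hyperbolic rotation carries $(z_0-x,a_0)$ to $(0,\sqrt h)$. It preserves volume and the cone $\{a\geq\|z\|_2\}$. So $\mathcal B(x,y)$ has volume $v=\kappa_dh^{(d+1)/2}$, where $\kappa_d>0$ depends only on $d$. It lies in the fixed cylinder $\mathcal C=\{\|z\|_2\leq2,\ 0\leq a\leq1\}$.

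Take an optimal coupling for the threshold $t-h$, restrict it to $\{c\leq t-h\}$, and attach $\zeta$ uniform on $\mathcal B(x,y)$. Let $u(x,\zeta)$, $w(y,\zeta)$ and $p(\zeta)$ be the densities of the corresponding marginals, relative to $\mu\otimes d\zeta$, $\nu\otimes d\zeta$ and $d\zeta$. Then $u\leq1/v$, $\int u\,d\zeta\leq1$, $\int w\,d\zeta\leq1$, and $\int u\,d\mu=\int w\,d\nu=p$. It follows that
\[
r(x,y)=\int_{\{p>0\}}\frac{u(x,\zeta)\,w(y,\zeta)}{p(\zeta)}\,d\zeta
\]
is a partial plan of mass $\alpha^*(t-h)$. It is concentrated on $\{c\leq t\}$: given $\zeta$, the point $x$ lies in the ball, and $c(\cdot,y)\leq t$ there. By the Cauchy--Schwarz inequality, $r^2\leq\int(u/p)^2w\,d\zeta$. Therefore
\[
\cK(r)\leq\iint r^2d\mu\,d\nu\leq\int_{\{p>0\}}\frac{\int u^2d\mu}{p}\,d\zeta\leq\frac{\mathrm{vol}(\mathcal C)}v .
\]
Insert $r$ in (\ref{eq:Phi}). For the last assertion, take $h=N^{-2/(d+5)}$.\qed

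\subsection{Proof of Theorem \ref{thm:bottleneck}}

In this proof and the next, constants may depend on the instance. For small $w,h>0$, define
\[
\phi=\frac1w\int_{s_*}^{s_*+w}1_{F_{s+t-h}}\,ds,\qquad \psi=\frac1w\int_{s_*}^{s_*+w}\big(1-1_{F_s}\big)\,ds .
\]
By the assumption on difference quotients, there is $c_1>0$ with
\begin{equation}\label{eq:dualvalue}
\mu\phi+\nu\psi\leq\sup_{s_*\leq s\leq s_*+w}b(s)-c_1h .
\end{equation}

Write $\delta(\cdot)$ for the distance to $F$. If $\|x-y\|_2>t$, then $g-\phi-\psi\leq0$. Otherwise, $w(1-\phi(x)-\psi(y))$ is at most the length of the set
\[
\{s\geq s_*:\ \delta(y)\leq s<\delta(x)-t+h\}.
\]
Because $\delta(x)\leq\delta(y)+t$, this length is at most $h$. If it is positive, then $\delta(y)>s_*-h\geq s_*/2$ and $\delta(x)>\delta(y)+t-h$. Let $z$ be a point of $F$ nearest to $y$, and let $u=(y-z)/\delta(y)$. Squaring $\|x-z\|_2>\delta(y)+t-h$ and using $\|x-y\|_2\leq t$, we get
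\[
u^\top(x-y)>t-h-\frac{th}{\delta(y)}\geq t-Ch .
\]
So $x$ lies in a cap of height $Ch$ of the ball of radius $t$ about $y$. This cap depends only on $y$, and its volume is $O(h^{(d+1)/2})$. Hence, uniformly in $y$,
\begin{equation}\label{eq:violation}
\mu\big(g(\cdot,y)-\phi-\psi(y)\big)_+^2\leq C(h/w)^2h^{(d+1)/2}.
\end{equation}

In case (a), $s_*$ is an interior minimum of $b$, so $b(s)-b(s_*)=O((s-s_*)^2)$. Take $w$ to be a small multiple of $\sqrt h$. In case (b), take $w$ to be a small constant. In both cases the right side of (\ref{eq:dualvalue}) is at most $\alpha^*(t)-c_1h/2$. The right side of (\ref{eq:violation}) is at most $1/N$ when $h$ is a small multiple of $N^{-2/(d+3)}$ or $N^{-2/(d+5)}$, respectively. Proposition \ref{prop:dual} gives the result.\qed

\subsection{Proof of Theorem \ref{thm:examples}}

(a) Let $\beta=(a-t)/2$, and use the coordinates $u=x_1-\beta$ and $v=y_1-t-\beta$. Then $u\sim\mathcal N(-\beta,1)$, $v\sim\mathcal N(\beta,1)$, and $y_1-x_1=t-(u-v)$. The density $f$ of $u$ is decreasing on $[0,\infty)$, and the density of $v$ is $e^{2\beta z}f(z)$. Take $F=\{v\geq1\}$ and $s_*=1$. Then
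\[
\alpha^*(t)\leq b(1)=P(u\geq0)+P(v<0)=2P(u\geq0).
\]

We construct a plan that nearly attains this bound. Let $\kappa=\min\{1,\beta/8,t/6\}$ and $0<h\leq\min\{1,t/6\}$. Partition $[0,\infty)$ into intervals $I_j=[z_j,z_{j+1})$, where
\[
z_0=0,\qquad z_{j+1}=z_j+w_j,\qquad w_j=h+\kappa\min\{z_j,1\}^2 .
\]
For $j\geq1$ we have $z_j\geq h$, and hence $w_j\leq2z_j$. It follows that $z_{j+1}\leq3z_j$ and $w_j\leq w_{j+1}\leq(1+4\kappa\min\{z_j,1\})w_j$. For $j\geq3$, this gives $w_j\leq e^{16\kappa z_{j-2}}w_{j-2}$, and so
\begin{equation}\label{eq:slabs}
P(u\in I_j)\leq w_jf(z_j)\leq e^{2\beta z_{j-2}}w_{j-2}f(z_j)\leq P(v\in I_{j-2}).
\end{equation}

For each $j\geq3$, tile the remaining $d-1$ coordinates by cubes $Q$ of side $\sqrt{tw_{j-1}/d}$. Send the customers in $\{u\in I_j\}\times Q$ to the facilities in $\{v\in I_{j-2}\}\times Q$, in proportion to $\nu$. The last $d-1$ coordinates have the same standard Gaussian law $\gamma$ under $\mu$ and $\nu$, so (\ref{eq:slabs}) shows that capacities are respected. Within a block, $w_{j-1}\leq u-v\leq3w_j\leq t$. Therefore
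\[
\|x-y\|_2^2\leq(t-w_{j-1})^2+tw_{j-1}\leq t^2 .
\]
Since $z_3\leq9h$, these blocks have mass $P(u\geq0)-O(h)$. The symmetry $(u,v)\mapsto(-v,-u)$ gives a second family of blocks, with the same masses, in the region $u,v\leq0$. Together they form a partial plan $r$ with reward $b(1)-O(h)$. Letting $h\to0$ shows that $\alpha^*(t)=b(1)$.

A product block of mass $\lambda$ on a set of customers $A$ contributes at most $\lambda/\sqrt{\mu(A)}\leq\sqrt\lambda$ to the norm $\sqrt{\cK(r)}$. For the $j$th tiling, $\sum_Q\sqrt{\gamma(Q)}\leq Cw_{j-1}^{-(d-1)/4}$. Using $w_j\leq5w_{j-1}$, we obtain
\begin{align*}
\sqrt{\cK(r)}&\leq C\sum_{j\geq3}w_{j-1}\sqrt{f(z_j)}\;w_j^{-(d+1)/4}\\
&\leq C\int_0^\infty\sqrt{f(z)}\,\big(h+\kappa\min\{z,1\}^2\big)^{-(d+1)/4}dz\ \leq\ Ch^{-(d-1)/4}.
\end{align*}
The second inequality holds because the integrand is decreasing, and the third uses $d\geq2$. Thus $\Phi_N(t)\leq C(h+h^{-(d-1)/4}N^{-1/2})$. Taking $h=N^{-2/(d+3)}$ gives the upper bound. The functions $b$ and $s\mapsto\mu(F_s)$ are smooth, and the latter has a positive derivative. Theorem \ref{thm:bottleneck}(a) gives the lower bound.

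(b) For small $h\geq0$, translating the source by $(t-h)e_1$ shows that $\alpha^*(t-h)\geq\frac12-h$. For $F=\{y_1\geq t+1\}$ and $0\leq s\leq\frac12$, we have $\mu(F_{s+t})=s$ and $\nu(F_s)=\frac12+s$. Hence $b(s)=\frac12=\alpha^*(t)$. Theorem \ref{thm:bottleneck}(b), with $s_*=\frac14$, gives the lower bound. Theorem \ref{thm:smooth}, applied after rescaling to the squared distance, gives the upper bound.\qed

\subsection{Proof of Lemma \ref{lem:test}}\label{sec:lemma}

(a) If $H(f>0)\leq1/N$, take $f'=0$ and the test $\chi=1_{\{f>0\}}$. Otherwise, by continuity there is $s>0$ such that $\chi=\min\{f/s,1\}$ has $H\chi^2=1/N$. Let $f'=s\chi$. Then $\sqrt{Hf'^2/N}=s/N$ and $H(f\chi)=s/N+H(f-f')$.

(b) Write $D=\Gamma/T$, where $\Gamma=\sum_iw_i\delta_{x_i}$ and $(w_i,x_i)$ is a Poisson process with intensity $w^{-1}e^{-w}dw\;nH(dx)$. The total mass $T$ is $\mathrm{Gamma}(n,1)$ and is independent of $D$. Since $\Gamma f-nHf=T(Df-Hf)+(T-n)Hf$,
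\begin{equation}\label{eq:gammaupper}
\E|\Gamma f-nHf|\leq n\,\E|Df-Hf|+\sqrt n\,Hf .
\end{equation}

Let $\Gamma'$ be an independent copy of $\Gamma$. The points of $\Gamma-\Gamma'$ form a Poisson process of twice the intensity, with independent fair signs. Below, sums run over these points. Let $\chi$ be an $H$-test. By symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality, with $0/0=0$,
\[
2\sqrt2\;\E|\Gamma f-nHf|\geq\E\Big(\sum_iw_i^2f(x_i)^2\Big)^{1/2}\geq\E\frac{\sum_iw_i^2f(x_i)\chi(x_i)}{\sqrt\Sigma},\qquad \Sigma=\sum_iw_i^2\chi(x_i)^2 .
\]
We have $\E\Sigma=2nH\chi^2\leq4$. The Mecke equation \citep[Thm.~4.1]{LaPe18} states that an expected sum over Poisson points equals the integral, against the intensity, of the expected summand with that point added to the process. Together with Jensen's inequality, it bounds the last expectation below by
\[
2nH(f\chi)\int_0^\infty\frac{we^{-w}}{\sqrt{w^2+4}}\,dw\geq\frac{2nH(f\chi)}{\sqrt{10}} .
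\]
The final step is again Jensen's inequality, since the density $we^{-w}$ has second moment $6$. Thus $\E|\Gamma f-nHf|\geq nH(f\chi)/5$. Combine this with (\ref{eq:gammaupper}) and $n\geq N$, and take the supremum over $\chi$.\qed

\end{document}
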